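\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\A}{\mathcal A}
\newcommand{\Ai}{\mathcal A^\infty}
\newcommand{\bW}{\boldsymbol W}
\newcommand{\bK}{\boldsymbol K}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\operatorname{op}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Optimal Interventions in Stochastic Graphon Games:\\ Nonexistence, Generic Well-Posedness, and Thin Graphons}
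\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a planner who spends a quadratic budget to maximize equilibrium welfare in a contractive dynamic graphon game. Neuman and Tuschmann state that an optimal intervention exists and is unique if utilities are strongly concave in the intervention and a smallness condition holds. We disprove both assertions with concave linear-quadratic examples, and prove three replacements that use neither hypothesis. First, for general non-Markovian utilities with a linearly growing local Lipschitz constant, and for each budget, there is a unique optimal intervention at every heterogeneity profile where the budget has positive marginal value, apart from a $\sigma$-porous set of profiles. Second, for running utilities with interval constraints and at most linear growth from above, we characterize the graphons for which an optimal intervention always exists. They are the thin graphons, which include those of finite rank. Third, on a thin graphon, sufficiently rough nondegenerate noise gives existence and uniqueness for these utilities at every budget below satiation, even if a concave externality with memory is added. In the first and third settings, asymptotically optimal interventions on converging networks converge in norm to the graphon optimum.
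\end{abstract}

\begin{description}
\item[Mathematics Subject Classification (2020):] 91A07, 91A15, 91A43, 49J45, 49K40
\item[Keywords:] graphon games, targeted interventions, central planner, well-posedness, porous sets, Lyapunov convexity, fractional noise
\end{description}

\section{Introduction}

In a network game each player responds to a weighted average of the actions of their neighbors. For large dense networks the graph can be replaced by a graphon \cite{lovasz}, which leads to a game with a continuum of players; see \cite{parise} for the static theory and \cite{aurell} for a dynamic model. A planner who changes the incentives of some players thereby changes the actions of all of them. The targeted intervention problem asks how a limited budget should be spent once this reaction is taken into account.

Galeotti, Golub and Goyal \cite{galeotti} solved the static linear-quadratic problem on a finite network. Parise and Ozdaglar \cite{parise} showed that an optimal graphon intervention is nearly optimal on sampled networks, and Klopp and Noskov \cite{klopp} bounded the loss caused by estimating the graphon. Linear-quadratic graphon games with a leader are studied by Chen and Shi \cite{chen}. Beyond linear equilibrium maps, even existence of an optimal intervention is delicate. The budget set is a ball in a Hilbert space, and equilibrium welfare need not be concave or weakly upper semicontinuous.

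The closest earlier work is that of Neuman and Tuschmann \cite{NT}, who formulated the dynamic problem for general non-Markovian utilities. Their Theorem~3.2 is the only existence statement at this level of generality that we know of. It assumes bounded action sets, strong concavity of the utility in the intervention, and a smallness condition on the coupling. Its proof produces an intervention that is optimal when the players' actions are held fixed. Such an intervention need not be optimal when the players react, and the theorem turns out to be false as stated. The purpose of this paper is to find out what holds in its place. The results are as follows.

\textbf{Nonexistence and nonuniqueness.}
Proposition~\ref{prop:counter} gives concave linear-quadratic games which satisfy all hypotheses of \cite[Theorem~3.2]{NT}, with arbitrarily weak coupling. For a whole ball of heterogeneity profiles, one of them has no optimal intervention and another has infinitely many.

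\textbf{Generic existence, uniqueness, and convergence.}
Theorem~\ref{thm:generic} assumes only the contraction hypothesis under which \cite{NT} constructs the equilibrium, together with a local Lipschitz bound on the utility. Concavity in the intervention, the smallness condition, and boundedness of the actions are all dropped. For each budget, the profiles at which the budget has positive marginal value but the problem is not well-posed form a $\sigma$-porous set. Neither the condition on the budget nor the exceptional set can be omitted. The condition holds automatically for linear subsidies with unconstrained actions (Corollary~\ref{cor:generic}). Well-posedness also implies convergence of the network interventions themselves, and not only of their values (Theorem~\ref{thm:conv}).

\textbf{Existence for all data, and uniqueness from noise.}
For running utilities with interval constraints and at most linear growth from above, we remove the exceptional set. An optimal intervention exists for all such utilities, all profiles and all budgets if and only if the graphon is thin (Theorem~\ref{thm:thin}). Existence can be destroyed by adding a concave externality with memory. Theorem~\ref{thm:rough} shows that on thin graphons, for smooth memory kernels, nondegenerate fractional noise with Hurst index $H<1/2$ restores existence and gives uniqueness at every budget below satiation. Without memory, Brownian noise suffices.

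\paragraph{Organization of the paper.}
Section~\ref{sec:game} recalls the game. Section~\ref{sec:int} contains the counterexamples and the results for general utilities, and Section~\ref{sec:run} treats running utilities. The proofs are collected in Sections~\ref{sec:pf-game}--\ref{sec:pf-run}.

\section{The Underlying Game}\label{sec:game}

\subsection{The Graphon Game}

We use the model of \cite{NT}. Fix a horizon $T>0$ and a filtered probability space $(\Omega,\mathcal F,(\mathcal F_t),\PP)$ satisfying the usual conditions. Let $\A$ be the Hilbert space of real progressively measurable processes with $\|\tilde a\|_\A^2:=\E\int_0^T\tilde a_t^2\,dt<\infty$. Profiles are elements of $\Ai:=L^2([0,1],\A)$, whose norm and inner product carry no subscript.

A graphon is a symmetric measurable function $W:[0,1]^2\to[0,1]$. The operator $(\bW a)^x:=\int_0^1W(x,y)a^y\,dy$ is compact on $X:=L^2([0,1],\R)$. It also acts on $\Ai$, and its norm on both spaces is its largest eigenvalue $\lambda_1$.

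The players share a nonempty closed convex action set $\A^0\subset\A$, possibly unbounded, and a utility $U:\A^3\to\R$. Given a heterogeneity profile $\eta\in\Ai$, a Nash equilibrium is a profile $a\in\Ai$ such that, for almost every $x$, the action $a^x$ maximizes $U(\cdot,(\bW a)^x,\eta^x)$ over $\A^0$. The aggregates $(\bW a)^x$ lie in the closed convex hull $\mathcal Z$ of $\A^0\cup\{0\}$.

\begin{assumption}\label{ass:U}
\begin{itemize}
\item[(i)] $U(\tilde a,\tilde z,\tilde\theta)$ is continuously differentiable and $\alpha_U$-strongly concave in $\tilde a$. The gradient $\nabla_{\tilde a}U$ is Lipschitz in $\tilde z$ and $\tilde\theta$ with constants $\ell_U$ and $\ell_\theta$, and $\ell_U\lambda_1<\alpha_U$.
\item[(ii)] There is a constant $L_U$ such that, for all $\xi,\xi'\in\A^0\times\mathcal Z\times\A$,
\begin{equation}\label{eq:lip}
|U(\xi)-U(\xi')|\le L_U\big(1+\|\xi\|_{\A^3}+\|\xi'\|_{\A^3}\big)\|\xi-\xi'\|_{\A^3}.
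\end{equation}
\end{itemize}
\end{assumption}

Part (i) is the hypothesis of the equilibrium result \cite[Theorem~2.9]{NT}. Part (ii) allows quadratic growth, and is weaker than the joint Lipschitz condition in \cite[Theorem~3.4]{NT}.

\subsection{Equilibrium Results}

Put $\kappa:=\ell_\theta/(\alpha_U-\ell_U\lambda_1)$. The next lemma adapts estimates from \cite{NT,parise}; we prove it in Section~\ref{sec:pf-game}.

\begin{lemma}\label{lem:eq}
Under Assumption~\ref{ass:U}, every $\eta\in\Ai$ has a unique equilibrium $\bar a(\eta)$, and $\bar a$ is $\kappa$-Lipschitz. The welfare
\[
\Phi(\eta)=\Phi_W(\eta):=\int_0^1U\big(\bar a(\eta)^x,(\bW\bar a(\eta))^x,\eta^x\big)\,dx
\]
is Lipschitz on bounded sets. For each $R$ there is $C_R$ such that $|\Phi_{W'}(\eta)-\Phi_W(\eta)|\le C_R\|\bW'-\bW\|_{\op}$ whenever $\|\eta\|\le R$ and the graphon $W'$ is sufficiently close to $W$ in operator norm.
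\end{lemma}

\begin{remark}
In \cite{NT} the players are indexed by an extension of the Lebesgue interval, in order to accommodate pairwise independent noise. We use the Lebesgue interval itself, and we keep the filtration fixed when the profile varies. The proof of Proposition~\ref{prop:counter} is pointwise in $(x,\omega)$ and applies under either convention. The proof of Theorem~\ref{thm:generic} uses only that $\Phi$ is Lipschitz on bounded subsets of a Hilbert space, which need not be separable.
\end{remark}

\section{Targeted Interventions}\label{sec:int}

\subsection{The Planner's Problem}

Given a status quo $\theta\in\Ai$ and a budget $C_B=r^2$ with $r>0$, the planner solves
\begin{equation}\label{eq:P}
V(\theta,r):=\sup\big\{\Phi(\theta+\hat\theta):\hat\theta\in\Ai,\ \|\hat\theta\|\le r\big\}.
\end{equation}

\begin{definition}
Problem \eqref{eq:P} is \emph{well-posed} if it has a unique maximizer and every feasible maximizing sequence converges to it in norm. The budget \emph{binds} if $V(\theta,r')>V(\theta,r)$ for all $r'>r$. Its \emph{marginal value} is
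\[
m(\theta,r):=\liminf_{t\downarrow0}\frac{V(\theta,r+t)-V(\theta,r)}t .
\]
\end{definition}

Theorem~3.2 of \cite{NT} assumes Assumption~\ref{ass:U}(i) and a bounded action set. For bounded $\tilde a,\tilde z$, it further requires that $U$ be bounded above, locally Lipschitz in $\tilde\theta$ as in \eqref{eq:lip}, and continuously differentiable and $\beta_U$-strongly concave in $\tilde\theta$. The gradient $\nabla_{\tilde\theta}U$ is assumed Lipschitz in $\tilde a$ and $\tilde z$ with constants $\ell_a$ and $\ell_z$. The theorem asserts that \eqref{eq:P} has a maximizer if
\begin{equation}\label{eq:small}
\max\Big(\frac{\ell_a+\ell_z\lambda_1}{\beta_U},\ \kappa\Big)\le1,
\end{equation}
and a unique one if the inequality is strict.

For $\eps\in(0,\frac12]$ and $\mu,\iota\in\{0,1\}$, set
\[
A_-:=1+2\mu,\qquad A_+:=1+2\mu-\eps^2,\qquad s_\pm:=\pm\eps^2/\sqrt{A_\pm},\qquad r_0^2:=T|s_-|s_+ .
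\]
Take $W\equiv1$, $\A^0:=\{\tilde a:0\le\tilde a\le1\}$, and
\begin{equation}\label{eq:counter}
\begin{aligned}
U(\tilde a,\tilde z,\tilde\theta):=\E\int_0^T\Big[&\eps\tilde a_t\tilde\theta_t-\tfrac12\tilde a_t^2+\eps\big(\sqrt{A_-}+\sqrt{A_+}\big)\tilde z_t\\
&-\tfrac12\tilde\theta_t^2-\eps^2\sqrt{A_-}\,\tilde\theta_t-\tfrac\iota2\Big(\int_0^t\tilde\theta_u\,du\Big)^2\Big]dt .
\end{aligned}
\end{equation}

\begin{proposition}\label{prop:counter}
The utility \eqref{eq:counter} is jointly concave. The game satisfies Assumption~\ref{ass:U} and all hypotheses of \cite[Theorem~3.2]{NT}, and the left side of \eqref{eq:small} equals $\eps$.
\begin{itemize}
\item[(i)] If $\mu=0$, $\iota=1$ and $\|\theta\|+r_0\le r$, there is no optimal intervention.
\item[(ii)] If $\mu=0$, $\iota=0$ and $\|\theta\|+r_0\le r$, there are infinitely many.
\item[(iii)] If $\mu=\iota=1$, $\theta=0$ and $r=r_0$, there is none, although $m(\theta,r)>0$.
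\end{itemize}
\end{proposition}

\begin{remark}
The fixed point constructed in \cite{NT} is an equilibrium of a game in which the planner and the players move simultaneously. In \eqref{eq:counter} it does not depend on the coefficient of $\tilde z$, so it ignores the externality that the planner should correct. Together with the constraint $\tilde a\ge0$, this externality turns \eqref{eq:P} into a double-well problem of the classical Bolza--Young type \cite{young}.
\end{remark}

\subsection{Existence and Uniqueness Results}

A set $S\subset\Ai$ is \emph{porous} if there are $\rho,t_0>0$ with the following property: for every $\theta\in S$ and $t\in(0,t_0]$, some open ball of radius $\rho t$, centered within distance $t$ of $\theta$, misses $S$. A countable union of porous sets is \emph{$\sigma$-porous}. Such a set is meager, so its complement is dense.

\begin{theorem}\label{thm:generic}
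Let Assumption~\ref{ass:U} hold and fix $r>0$.
\begin{itemize}
\item[(i)] The profiles $\theta$ at which the budget binds and \eqref{eq:P} is not well-posed form a meager subset of $\Ai$.
\item[(ii)] The profiles $\theta$ at which $m(\theta,r)>0$ and \eqref{eq:P} is not well-posed form a $\sigma$-porous subset of $\Ai$.
\end{itemize}
\end{theorem}

By Proposition~\ref{prop:counter}(i), the statement is false without a condition on the budget. By Proposition~\ref{prop:counter}(iii), the exceptional set can be nonempty. We next verify the condition in two situations.

\begin{corollary}\label{cor:generic}
Let Assumption~\ref{ass:U} hold and fix $r>0$.
\begin{itemize}
\item[(i)] Suppose that $\A^0=\A$ and $U(\tilde a,\tilde z,\tilde\theta)=u(\tilde a,\tilde z)+\langle\tilde a,\tilde\theta\rangle_\A$. Then \eqref{eq:P} is well-posed for all $\theta$ outside a $\sigma$-porous set.
\item[(ii)] Suppose that $\A^0$ is bounded and that, on $\A^0\times\mathcal Z\times\A$, the utility is G\^ateaux differentiable and $\beta_U$-strongly concave in $\tilde\theta$, with $\nabla_{\tilde\theta}U$ being $\ell_z$-Lipschitz in $\tilde z$. If $\ell_z\lambda_1\kappa<\beta_U$, then there is $R$, independent of $r$, such that \eqref{eq:P} is well-posed for all $\theta$ with $\|\theta\|\ge R+r$ outside a $\sigma$-porous set.
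\end{itemize}
\end{corollary}

\begin{remark}
Part (i) covers nonlinear and non-Markovian versions of the model of \cite{galeotti}. These are linear in $\tilde\theta$, so the hypotheses of \cite[Theorem~3.2]{NT} exclude them. Part (ii) is a corrected form of that theorem under the additional bound \eqref{eq:lip}. Its inequality follows from the strict form of \eqref{eq:small} and does not involve $\ell_a$. Proposition~\ref{prop:counter}(i) shows that a ball has to be excluded.
\end{remark}

\begin{remark}
The proof of Theorem~\ref{thm:generic} uses internally tangent balls. This device is due to Stechkin \cite{stechkin} for nearest points, where porosity was obtained by De Blasi, Myjak and Papini \cite{deblasi}. Other generic well-posedness theorems perturb the objective \cite{deville} or let the constraint set range over all closed sets \cite{revalski}. Here the welfare and the budget are fixed, and only the status quo moves.
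\end{remark}

\subsection{Convergence Results}

Let $G^N\in[0,1]^{N\times N}$ be symmetric and let $\theta^N\in\A^N$. Identify vectors with step functions on the uniform partition of $[0,1]$ into $N$ intervals. Write $W_N$ for the step graphon of $G^N$, and $\Pi_N$ for averaging over these intervals. By \cite[Proposition~2.6]{NT}, the network intervention problem is
\[
V^N:=\sup\big\{\Phi_{W_N}(\theta^N+\hat\theta):\hat\theta=\Pi_N\hat\theta,\ \|\hat\theta\|\le r\big\}.
\]
The cut norm of a kernel $D$ is $\|D\|_\Box:=\sup_{S,S'}|\int_{S\times S'}D|$.

\begin{theorem}\label{thm:conv}
Let Assumption~\ref{ass:U} hold, let $\bar\theta$ be a maximizer of \eqref{eq:P}, and suppose that $\delta_N:=\|W-W_N\|_\Box^{1/2}+\|\theta-\theta^N\|\to0$.
\begin{itemize}
\item[(i)] As $N\to\infty$, we have $V^N-\Phi_{W_N}(\theta^N+\Pi_N\bar\theta)=\mathcal O(\delta_N+\|\bar\theta-\Pi_N\bar\theta\|)\to0$.
\item[(ii)] If \eqref{eq:P} is well-posed, then all feasible network interventions $\hat\theta^N$ satisfying $V^N-\Phi_{W_N}(\theta^N+\hat\theta^N)\to0$ converge to $\bar\theta$ in $\Ai$.
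\end{itemize}
\end{theorem}

Part (i) follows the comparison argument of \cite{parise} and \cite[Theorem~3.4]{NT}, with averaging in place of their regularity assumption on $\bar\theta$. Part (ii) is the additional conclusion that well-posedness provides. All results of this section are proved in Section~\ref{sec:pf-int}.

\section{The Case of Running Utilities}\label{sec:run}

Theorem~\ref{thm:generic} does not say whether a given profile is exceptional. We now give conditions that can be checked, for a narrower class of games.

\paragraph{Model setup.}
Let $J\subset\R$ be a nonempty closed interval, let $\A^0$ consist of the $J$-valued processes, and let
\begin{equation}\label{eq:run}
U(\tilde a,\tilde z,\tilde\theta)=\E\int_0^T\Big[f(\tilde a_t,\tilde z_t,\tilde\theta_t)+g\big((\bK\tilde z)_t,(\bK\tilde\theta)_t\big)\Big]dt,\qquad(\bK\tilde z)_t:=\int_0^tk(t,u)\tilde z_u\,du .
\end{equation}
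The second term is a pure externality with memory. It affects welfare but not best responses.

\begin{assumption}\label{ass:f}
The function $f:\R^3\to\R$ satisfies Assumption~\ref{ass:U} with $\R$ in place of $\A$, $\A^0$ and $\mathcal Z$. For some constant $C$, we have $f(a,z,s)\le C(1+|a|+|z|+|s|)$ whenever $a\in J$ and $z$ lies in the convex hull of $J\cup\{0\}$. The function $g:\R^2\to\R$ is concave with Lipschitz gradient, and $k\in C^1([0,T]^2)$.
\end{assumption}

Then $U$ satisfies Assumption~\ref{ass:U}. No concavity of $f$ in $z$ or $s$ is required.

\subsection{Existence without Memory}

\begin{definition}
A graphon $W$ is \emph{thin} if for every $E\subset[0,1]$ of positive measure there is a nonzero $u\in L^\infty([0,1])$ that vanishes outside $E$ and satisfies $\bW u=0$.
\end{definition}

This says that the range of $\bW$ is thin in the sense of Kingman and Robertson \cite{kingman}.

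\begin{example}
Graphons of finite rank, such as stochastic block models, are thin. If $\bW$ is injective, as for $W(x,y)=\min(x,y)$, then $W$ is not thin.

Every graph limit has a thin representative. Let $(\sigma,\tau):[0,1]\to[0,1]^2$ be an isomorphism of measure spaces. The graphon $W(\sigma(x),\sigma(y))$ has the same subgraph densities as $W$. Its operator annihilates
\[
u=\mathbf 1_E\Big(\tau-\frac{\E[\tau\mathbf 1_E\mid\sigma]}{\E[\mathbf 1_E\mid\sigma]}\Big),
\]
where the conditional expectations are taken on $[0,1]$. This function is nonzero because $\tau$ is uniform given $\sigma$. Passing to this representative gives the planner more freedom, since players with identical neighborhoods can now be treated differently.
\end{example}

\begin{theorem}\label{thm:thin}
For a graphon $W$ the following are equivalent.
\begin{itemize}
\item[(i)] $W$ is thin.
\item[(ii)] For all $J$ and $f$ satisfying Assumption~\ref{ass:f}, with $g=0$, problem \eqref{eq:P} has a maximizer for every $\theta\in\Ai$ and every $r>0$.
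\end{itemize}
\end{theorem}

\begin{remark}
Existence without concavity under finitely many integral constraints goes back to Aumann and Perles \cite{aumannperles}. Prescribing the aggregate $\bW a$ may impose infinitely many constraints, which is why a condition on $W$ appears.
\end{remark}

\subsection{Existence and Uniqueness under Rough Noise}

The games in Proposition~\ref{prop:counter} have the form \eqref{eq:run} and a thin graphon. So Theorem~\ref{thm:thin} extends neither to uniqueness nor to $g\ne0$. Both extensions hold below satiation if the status quo is noisy enough. We regard a profile as an $X$-valued progressively measurable process, extended by zero after time $T$, and write $\Delta_h\theta_t:=\theta_{t+h}-\theta_t$.

\begin{definition}
Let $H>0$. A profile $\theta\in\Ai$ is \emph{$H$-rough} if there is a Borel probability measure $\gamma$ on $X$ with full support and the following property. For each measurable $A\subset\Omega\times[0,T]$ of positive measure, the law of $h^{-H}\Delta_h\theta$ under the normalized restriction of $\PP\otimes dt$ to $A$ converges weakly to $\gamma$ as $h\downarrow0$.
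\end{definition}

\begin{lemma}\label{lem:fbm}
Let $(e_j)$ be an orthonormal basis of $X$, let $(\sigma_j)$ be nonzero square-summable numbers, and let $(\beta^j)$ be independent adapted fractional Brownian motions with Hurst index $H\in(0,1)$. If $\theta^0\in\Ai$ and $h^{-H}\|\Delta_h\theta^0\|_X\to0$ in measure, then $\theta^0+\sum_j\sigma_j\beta^je_j$ is $H$-rough.
\end{lemma}

\begin{theorem}\label{thm:rough}
Let Assumption~\ref{ass:f} hold, let $W$ be thin, and let $\theta$ be $H$-rough. Suppose that $H<1/2$ or $g=0$. Then \eqref{eq:P} is well-posed for every $r>0$ with $V(\theta,r)<\sup_{\Ai}\Phi$.
\end{theorem}

\begin{remark}
The noise may be arbitrarily small. By Proposition~\ref{prop:counter}(iii) and (i), neither the noise nor the condition $V(\theta,r)<\sup\Phi$ can be dropped. We do not know whether $H\ge1/2$ is admissible when $g\neq0$. The theorem is in the spirit of regularization by noise for differential equations \cite{catellier}, but uses no results from that theory.
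\end{remark}

\begin{example}
Take $f(a,z,s)=a(s+\beta z)-a^2/2$ with $|\beta|\lambda_1<1$, $J=[0,1]$ and $g=0$. This is the dynamic version of the model of \cite{galeotti} with bounded effort. Its equilibrium map is nonlinear, so the spectral solution in \cite[Section~4]{NT} does not apply. Here $\sup\Phi=\infty$. On a thin graphon an optimal intervention therefore always exists, and under nondegenerate Brownian noise it is unique for every budget.
\end{example}

Section~\ref{sec:pf-run} contains the proofs.

\section{Proof of the Result in Section~\ref{sec:game}}\label{sec:pf-game}

\begin{proof}[Proof of Lemma~\ref{lem:eq}]
Let $B(\tilde z,\tilde\theta)$ be the unique maximizer of $U(\cdot,\tilde z,\tilde\theta)$ on $\A^0$. Adding the variational inequalities for two such maximizers and using strong concavity gives
\begin{equation}\label{eq:B}
\alpha_U\|B(\tilde z,\tilde\theta)-B(\tilde z',\tilde\theta')\|_\A\le\ell_U\|\tilde z-\tilde z'\|_\A+\ell_\theta\|\tilde\theta-\tilde\theta'\|_\A .
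\end{equation}
Hence $a\mapsto B(\bW a,\eta)$, applied player by player, is a contraction on $\Ai$. Its fixed point is $\bar a(\eta)$. The same holds for $W'$ close to $W$. For the equilibria $a,a'$ of $(W,\eta)$ and $(W',\eta')$, \eqref{eq:B} yields
\[
\big(\alpha_U-\ell_U\|\bW'\|_{\op}\big)\|a-a'\|\le\ell_U\|\bW-\bW'\|_{\op}\|a\|+\ell_\theta\|\eta-\eta'\| .
\]
Also $\|\bW a-\bW'a'\|\le\|\bW-\bW'\|_{\op}\|a\|+\|a-a'\|$. The claims about $\Phi$ follow by integrating \eqref{eq:lip} over $x$ and applying the Cauchy--Schwarz inequality.
\end{proof}

\section{Proofs of the Results in Section~\ref{sec:int}}\label{sec:pf-int}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
The functional \eqref{eq:counter} is a continuous quadratic polynomial. It is concave because $\eps<1$, and it is bounded above for bounded $\tilde a,\tilde z$. The hypotheses hold with $\alpha_U=\beta_U=1$, $\ell_U=\ell_z=0$ and $\ell_a=\ell_\theta=\eps$.

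The equilibrium is $a=\min(1,\max(0,\eps\eta))$, and $\int_0^1(\bW a)^xdx=\int_0^1a^xdx$. Substituting and completing the square, we obtain
\begin{equation}\label{eq:wells}
\Phi(\eta)=\frac{T\eps^4}2+\mu\|\eta\|^2-\int_0^1\E\int_0^T\Big[d(\eta^x_t)+\frac\iota2\Big(\int_0^t\eta^x_u\,du\Big)^2\Big]dt\,dx .
\end{equation}
Here $d(s)=\frac12A_-(s-s_-)^2$ for $s\le0$, and $d(s)=\frac12A_+(s-s_+)^2$ for $0\le s\le1/\eps$. For $s>1/\eps$ we have $d(s)\ge\frac12A_+(s-s_+)^2$, because $\eps s-\frac12\le\frac12\eps^2s^2$ and $1\le\eps s$. Since $s_+<1/\eps$, the function $d\geq0$ vanishes exactly at $s_\pm$.

Let $\psi^n$ be a deterministic $T/n$-periodic function of time, the same for all players, with values in $\{s_-,s_+\}$ and mean zero. Then $\|\psi^n\|=r_0$, and the primitives of $\psi^n$ tend to zero uniformly. So the integral in \eqref{eq:wells} tends to zero along $\psi^n$. If $\iota=1$, this integral is positive for every $\eta$. Indeed, its second term vanishes only for $\eta=0$, and $d(0)>0$.

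In (i) and (ii) the interventions $\psi^n-\theta$ are feasible, so $V(\theta,r)=T\eps^4/2$. This value is never attained if $\iota=1$, and it is attained by every $\psi^n-\theta$ if $\iota=0$. In (iii), likewise, $V(0,r_0)=T\eps^4/2+r_0^2$ is not attained. Testing with $(1+\tau)\psi^n$ gives $V(0,(1+\tau)r_0)\ge V(0,r_0)+2\tau r_0^2-\mathcal O(\tau^2)$. Hence $m(0,r_0)\ge2r_0$.
\end{proof}

For fixed $r$, define
\[
D(\theta):=\inf_{\eps>0}\operatorname{diam}\big\{w:\|w\|\le r,\ \Phi(\theta+w)\ge V(\theta,r)-\eps\big\}.
\]
These sets are nonempty, closed and nested. By completeness, \eqref{eq:P} is well-posed exactly when $D(\theta)=0$.

\begin{lemma}\label{lem:hole}
Let $\Phi$ be $L$-Lipschitz on the closed ball of radius $3r$ about $\theta$. Suppose that $V(\theta,r+t)-V(\theta,r)\ge ct$ for some $c>0$ and $t\in(0,r]$. Then for every $\rho\in(0,1]$ there is $\theta'$ with $\|\theta'-\theta\|\le t$ such that
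\[
D(\theta'')\le16Lr\sqrt\rho/c\qquad\text{whenever }\|\theta''-\theta'\|\le\rho t .
\]
\end{lemma}

\begin{proof}
The function $V(\theta,\cdot)$ is $L$-Lipschitz on $[r,2r]$. Let $s\in[0,t]$ maximize $V(\theta,r+s)-cs/2$. Comparison with the endpoint $t$ gives $V(\theta,r+s)-V(\theta,r)\ge ct/2$. Therefore
\begin{equation}\label{eq:slope}
s\ge\frac{ct}{2L},\qquad V(\theta,r+s-\sigma)\le V(\theta,r+s)-\frac{c\sigma}2\quad\text{for }0\le\sigma\le s .
\end{equation}
Put $\eps:=L\rho t$ and $\lambda:=s/r$. Choose $w_0$ with $\|w_0\|\le r$ and $\Phi(\theta+(1+\lambda)w_0)\ge V(\theta,r+s)-\eps$. Set $\theta':=\theta+\lambda w_0$. For $\|w\|\le r$,
\begin{align*}
\|\theta'+w-\theta\|^2&=(1+\lambda)\|w\|^2+\lambda(1+\lambda)\|w_0\|^2-\lambda\|w-w_0\|^2\\
&\le(r+s)^2-\lambda\|w-w_0\|^2 .
\end{align*}
Since $r+s\le2r$, it follows that $\|\theta'+w-\theta\|\le r+s-\sigma$, where $\sigma:=s\|w-w_0\|^2/(4r^2)\le s$. By \eqref{eq:slope},
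\begin{equation}\label{eq:growth}
\Phi(\theta'+w)\le\Phi(\theta'+w_0)+\eps-\frac{c^2t}{16Lr^2}\|w-w_0\|^2 .
\end{equation}
Now let $\|\theta''-\theta'\|\le\rho t$, and let $w$ be $\eps$-optimal at $\theta''$. Then $\Phi(\theta''+w)\ge\Phi(\theta''+w_0)-\eps$, and so $\Phi(\theta'+w)\ge\Phi(\theta'+w_0)-3\eps$. With \eqref{eq:growth} this gives $\|w-w_0\|\le8Lr\sqrt\rho/c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
(i) Let $S_j$ be the set of profiles at which the budget binds and $D>1/j$. For $\theta\in S_j$ and any $t\in(0,r]$, Lemma~\ref{lem:hole} applies with some $c>0$. Taking $\rho$ small, we find an open ball within distance $2t$ of $\theta$ that misses $S_j$. Thus $S_j$ is nowhere dense. The set in (i) is $\bigcup_jS_j$.

(ii) Let $S_j'$ consist of those $\theta$ with $\|\theta\|\le j$, $D(\theta)>1/j$, and $V(\theta,r+t)-V(\theta,r)\ge t/j$ for all $t\in(0,1/j]$. The set in (ii) is $\bigcup_jS_j'$. Let $L$ be a Lipschitz constant of $\Phi$ on the ball of radius $j+3r$ about the origin, and choose $\rho\in(0,1]$ with $16Lrj\sqrt\rho\le1/j$. Lemma~\ref{lem:hole} shows that $S_j'$ is porous, with this $\rho$ and $t_0=\min(r,1/j)$.
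\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:generic}]
By Theorem~\ref{thm:generic}(ii), it suffices to prove that $m(\theta,r)>0$ for the profiles in question.

(i) We spend additional budget on a small set of players. By \eqref{eq:lip} there is $C>0$ with $u(\tilde a,\tilde z)\ge-C(1+\|\tilde a\|_\A^2+\|\tilde z\|_\A^2)$. Put $v(\tilde z,\tilde\theta):=U(B(\tilde z,\tilde\theta),\tilde z,\tilde\theta)$. This function satisfies a bound of the form \eqref{eq:lip}. Testing with $\tilde a=\tilde\theta/(2C)$ gives
\begin{equation}\label{eq:v}
v(\tilde z,\tilde\theta)\ge\|\tilde\theta\|_\A^2/(4C)-C(1+\|\tilde z\|_\A^2).
\end{equation}
Fix $\eta$ with $\|\eta-\theta\|\le r$, a number $\tau>0$, and a unit vector $e\in\A$. Let $\eta_\eps^x:=\theta^x+\sqrt{\tau/\eps}\,e$ for $x\le\eps$, and $\eta_\eps^x:=\eta^x$ otherwise. Then $\|\eta_\eps-\theta\|^2\le r^2+\tau$. Let $z_\eps$ and $z$ be the equilibrium aggregates for $\eta_\eps$ and $\eta$. By \eqref{eq:B} and $0\le W\le1$,
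\[
\alpha_U\|z_\eps-z\|\le\ell_U\lambda_1\|z_\eps-z\|+\ell_\theta\int_0^\eps\|\eta_\eps^x-\eta^x\|_\A\,dx .
\]
The last integral is at most $\sqrt\eps\,(r+\sqrt\tau)$, so $z_\eps\to z$ as $\eps\to0$. Hence $\int_\eps^1v(z_\eps^x,\eta^x)\,dx\to\Phi(\eta)$. By \eqref{eq:v}, the lower limit of $\int_0^\eps v(z_\eps^x,\eta_\eps^x)\,dx$ is at least $\tau/(4C)$. It follows that $V(\theta,\sqrt{r^2+\tau})\ge V(\theta,r)+\tau/(4C)$, and so $m(\theta,r)\ge r/(2C)$.

(ii) Let $L_1$ bound both $\|\nabla_{\tilde\theta}U(\cdot,\cdot,0)\|_\A$ and the Lipschitz constant of $U(\cdot,\cdot,0)$ on the bounded set $\A^0\times\mathcal Z$. Such a constant exists by \eqref{eq:lip}. Strong concavity gives $U(\tilde a,\tilde z,0)-U(\tilde a,\tilde z,\tilde\theta)\ge\frac12\beta_U\|\tilde\theta\|_\A^2-L_1\|\tilde\theta\|_\A$. Using it once more, we get for $s\in(0,1)$
\[
U(\tilde a,\tilde z,(1-s)\tilde\theta)-U(\tilde a,\tilde z,\tilde\theta)\ge s\big[\beta_U(1-\tfrac s2)\|\tilde\theta\|_\A^2-L_1\|\tilde\theta\|_\A\big].
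\]
Integrating $\nabla_{\tilde\theta}U$ along the segment from $0$ to $\tilde\theta$ shows that $U(\tilde a,\cdot,\tilde\theta)$ has Lipschitz constant $L_1+\ell_z\|\tilde\theta\|_\A$.

The equilibrium aggregates for $\eta$ and $(1-s)\eta$ differ by at most $\lambda_1\kappa s\|\eta\|$. At the new equilibrium, each player does at least as well as with their old action. Consequently
\[
\Phi((1-s)\eta)-\Phi(\eta)\ge s\Big[\big(\beta_U(1-\tfrac s2)-\ell_z\lambda_1\kappa\big)\|\eta\|^2-L_1(1+\lambda_1\kappa)\|\eta\|\Big].
\]
There are $s_0\in(0,1)$ and $R>0$ such that the right side is at least $s\|\eta\|$ whenever $s\le s_0$ and $\|\eta\|\ge R$. If $\|\theta\|\ge R+r$, this applies to every $\eta$ with $\|\eta-\theta\|\le r$. Taking $s=t/\|\eta\|$ gives $V(\theta,r+t)\ge V(\theta,r)+t$ for $t\le s_0R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
A kernel $D$ with values in $[-1,1]$ has operator norm at most $(8\|D\|_\Box)^{1/2}$ \cite[Lemmas~E.2 and~E.6]{janson}. By Lemma~\ref{lem:eq}, the network equilibria are therefore unique for large $N$, and
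\[
\sup_{\|w\|\le r}|\Phi_{W_N}(\theta^N+w)-\Phi(\theta+w)|\le C\delta_N .
\]
The intervention $\Pi_N\bar\theta$ is feasible and converges to $\bar\theta$. After enlarging $C$,
\[
V(\theta,r)-C\big(\delta_N+\|\bar\theta-\Pi_N\bar\theta\|\big)\le\Phi_{W_N}(\theta^N+\Pi_N\bar\theta)\le V^N\le V(\theta,r)+C\delta_N .
\]
This proves (i). It also shows that the sequence in (ii) is maximizing for \eqref{eq:P}, which proves (ii).
\end{proof}

\section{Proofs of the Results in Section~\ref{sec:run}}\label{sec:pf-run}

Let $b(z,s)$ maximize $f(\cdot,z,s)$ on $J$. By the proof of Lemma~\ref{lem:eq}, each $y\in X$ has a unique static equilibrium $n(y)=b(\bW n(y),y)$, which is Lipschitz in $y$. Put
\[
Z(y):=\bW n(y),\qquad\varphi(y):=\int_0^1f\big(n(y)(x),Z(y)(x),y(x)\big)\,dx .
\]
The function $\varphi$ is continuous, has at most quadratic growth, and satisfies
\begin{equation}\label{eq:upper}
\varphi(y)\le C(1+\|y\|_X).
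\end{equation}
Since $\bW$ is compact on $X$, the map $Z$ sends bounded sets to relatively compact sets. Best responses in \eqref{eq:run} are computed pointwise, so $\bar a(\eta)_t=n(\eta_t)$. Thus $\Phi(\eta)=F(\eta)+G(\Lambda\eta)$, where
\[
F(\eta):=\E\int_0^T\varphi(\eta_t)\,dt,\qquad\Lambda\eta:=(\bK Z(\eta),\bK\eta),\qquad G(Y):=\int_0^1\E\int_0^Tg(Y^x_t)\,dt\,dx .
\]
Here $Z(\eta)_t:=Z(\eta_t)$. The functional $G$ is concave and Fr\'echet differentiable on $(\Ai)^2$.

The following lemma replaces compactness in the static problem. Its proof adapts Lindenstrauss's extreme point argument for Lyapunov's theorem \cite{lindenstrauss}.

\begin{lemma}\label{lem:static}
Let $W$ be thin, and let $\vartheta,y_j\in X$. Suppose that $\varphi(y_j)\to v\in\R$, $\|y_j-\vartheta\|_X^2\to c<\infty$, and $Z(y_j)\to z$ in $X$. Then
\[
\mathcal S:=\big\{y\in X:\varphi(y)\ge v,\ \|y-\vartheta\|_X^2\le c,\ Z(y)=z\big\}
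\]
is nonempty. If $\mathcal S=\{y\}$, then $y_j\to y$ in measure.
\end{lemma}

\begin{proof}
The function $z$ is bounded, since $|Z(y_j)|\le\|n(y_j)\|_X$. Consider probability measures $\pi=dx\,\pi_x(ds)$ on $[0,1]\times\R$ whose first marginal is Lebesgue measure, with the weak topology. If $\Gamma(x,s)$ is measurable in $x$, continuous in $s$ and bounded below, then $\pi\mapsto\int\Gamma\,d\pi$ is lower semicontinuous \cite{valadier}. Hence the set $\mathcal P$ of those $\pi$ with $\int(s-\vartheta(x))^2d\pi\le c+1$ is closed. It is also tight, and so it is compact. On $\mathcal P$, lower semicontinuity extends to integrands $\Gamma\ge-C(1+|s|)$: apply it to $\Gamma+\eps s^2$ and use the uniform bound on second moments.

Put $\bar f(x,s):=f(b(z(x),s),z(x),s)$. Let $\mathcal Y$ be the set of $\pi\in\mathcal P$ with
\begin{equation}\label{eq:Y}
\int\bar f\,d\pi\ge v,\qquad\int(s-\vartheta(x))^2d\pi\le c,\qquad\bW\Big(x\mapsto\int b(z(x),s)\,\pi_x(ds)\Big)=z .
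\end{equation}
The last condition says that $\int(\bW u)(x)\,b(z(x),s)\,d\pi=\langle u,z\rangle_X$ for every $u\in X$, and this integrand has linear growth in $s$. Thus $\mathcal Y$ is convex and compact. Replacing $Z(y_j)$ by $z$ in the formulas for $n(y_j)$ and $\varphi(y_j)$ causes errors that tend to zero. So every limit point of $dx\,\delta_{y_j(x)}$ belongs to $\mathcal Y$, and $\mathcal Y\neq\emptyset$.

We claim that every extreme point of $\mathcal Y$ has the form $dx\,\delta_{y(x)}$. Let $\pi\in\mathcal Y$ not have this form. Then there are disjoint bounded intervals $I_1,I_2$, a number $\delta>0$, and a set $E$ of positive measure on which $\pi_x(I_1)\ge\delta$ and $\pi_x(I_2)\ge\delta$. For $x\in E$ define
\[
\nu_x:=\delta\big(\pi_x(\cdot\mid I_1)-\pi_x(\cdot\mid I_2)\big),\qquad d(x):=\int b(z(x),s)\,\nu_x(ds).
\]
After shrinking $E$, either $d=0$ on $E$, or $|d|$ is bounded away from zero on $E$. Split $E$ into three sets of positive measure. Each supports a nonzero bounded function $u_i$ with $\bW(u_id)=0$. This is trivial in the first case and follows from thinness in the second. Some nontrivial linear combination $u$ of $u_1,u_2,u_3$ also satisfies the two linear equations
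\[
\int_Eu(x)\int\bar f(x,s)\,\nu_x(ds)\,dx=0,\qquad\int_Eu(x)\int(s-\vartheta(x))^2\,\nu_x(ds)\,dx=0 .
\]
Scale $u$ so that $|u|\le1$. Then $\pi_x\pm u(x)\nu_x$ define two distinct elements of $\mathcal Y$ with midpoint $\pi$. This proves the claim.

If $dx\,\delta_{y(x)}\in\mathcal Y$, the last condition in \eqref{eq:Y} shows that $b(z,y)=n(y)$, and so $y\in\mathcal S$. The Krein--Milman theorem now gives $\mathcal S\ne\emptyset$. If $\mathcal S=\{y\}$, it also gives $\mathcal Y=\{dx\,\delta_{y(x)}\}$. In that case $dx\,\delta_{y_j(x)}\to dx\,\delta_{y(x)}$, and testing with $\min(1,|s-y(x)|)$ yields convergence in measure.
\end{proof}

We use two published results, valid on any finite measure space. The first is Fatou's lemma in several dimensions \cite{balder}. Let $\chi_j$ be integrable $\R^d$-valued functions whose integrals converge and whose negative parts are uniformly integrable. Then there is an integrable $\chi$ which is almost everywhere a limit point of $(\chi_j)$ and satisfies $\int\chi\le\lim\int\chi_j$ in each coordinate. The second is Aumann's selection theorem \cite{aumann}: a correspondence into a Polish space with measurable graph and nonempty values has a measurable almost everywhere selection.

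\begin{proof}[Proof of Theorem~\ref{thm:thin}]
(i)$\Rightarrow$(ii). Let $\|\eta^j-\theta\|\le r$ and $F(\eta^j)\to V(\theta,r)$. We may assume that $\|\eta^j-\theta\|$ converges. On $\Omega\times[0,T]$ with the progressive $\sigma$-algebra, consider
\[
\chi_j:=\big(-\varphi(\eta^j_t),\ \|\eta^j_t-\theta_t\|_X^2\big).
\]
By \eqref{eq:upper}, the negative parts are bounded in $L^2$. Fatou's lemma in several dimensions gives a progressively measurable limit point $(-v_t,c_t)$ with $\E\int_0^Tv_t\,dt\ge V(\theta,r)$ and $\E\int_0^Tc_t\,dt\le r^2$.

For almost every $(\omega,t)$, choose a subsequence along which $\chi_j\to(-v_t,c_t)$, and then a further one along which $Z(\eta^j_t)$ converges. By Lemma~\ref{lem:static}, the set
\[
\{y\in X:\varphi(y)\ge v_t,\ \|y-\theta_t\|_X^2\le c_t\}
\]
is nonempty. This correspondence has a measurable graph, so it has a progressively measurable selection $\eta$. Then $\eta-\theta$ is feasible and optimal.

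(ii)$\Rightarrow$(i). Suppose that thinness fails on a set $E$ of measure $|E|>0$. Let $J=[-1,1]$, and choose a Lipschitz function $b_0:\R\to J$ with $b_0(\pm1)=\pm1$ and $b_0(3)=0$. Take
\[
f(a,z,s):=-\tfrac12(a-b_0(s))^2-z^2-\operatorname{dist}(s,\{-1,1,3\})^2,\qquad\theta^x:=3\cdot\mathbf 1_{E^c}(x),\qquad r^2:=T|E| .
\]
Assumption~\ref{ass:f} holds with $\ell_U=0$, the equilibrium is $b_0(\eta)$, and $\Phi\le0$. Let $R_j$ be the Rademacher functions. The profiles $\eta^j:=\theta+R_j\mathbf 1_E$ are feasible. Since $R_j\mathbf 1_E\to0$ weakly, $\Phi(\eta^j)=-T\|\bW(R_j\mathbf 1_E)\|_X^2\to0$. So $V(\theta,r)=0$.

Suppose that a feasible $\eta$ has $\Phi(\eta)=0$. Then $\eta$ takes values in $\{-1,1,3\}$, so the players in $E$ alone cost at least $T|E|$. This forces $|\eta|=1$ on $E$ and $\eta=3$ outside $E$. For almost every $(\omega,t)$, the function $u=b_0(\eta_t)$ then satisfies $|u|=\mathbf 1_E$ and $\bW u=0$. This contradicts the choice of $E$.
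\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fbm}]
We may assume that $\theta^0=0$. For $t\le T-h$, the law of $h^{-H}\Delta_h\theta_t$ is the centered Gaussian measure $\gamma$ with independent coordinates of variances $\sigma_j^2$. It has full support. Let $\chi:X\to\R$ be bounded and continuous with $\int\chi\,d\gamma=0$, and put $\chi_h:=\chi(h^{-H}\Delta_h\theta_t)\mathbf 1_{\{t\le T-h\}}$. For $0<h<h'<T$,
\[
\E\int_0^T\chi_h\chi_{h'}\,dt=(T-h')\,\E\Big[\chi(\zeta)\,\chi\big(\rho\zeta+\sqrt{1-\rho^2}\,\zeta'\big)\Big],\qquad\rho=\frac{h^{2H}+(h')^{2H}-(h'-h)^{2H}}{2(hh')^H},
\]
where $\zeta,\zeta'$ are independent with law $\gamma$. As $h\to0$ with $h'$ fixed, $\rho\to0$ and the expectation tends to zero. A bounded family in a Hilbert space that is asymptotically orthogonal to each of its members tends weakly to zero; this is R\'enyi's mixing argument \cite{renyi}. Hence $\int_A\chi_h\to0$ for every measurable $A$, as required.
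\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rough}]
\emph{Step 1: reduction to a Lagrangian.} Let $\mathcal C\subset\R^2\times(\Ai)^2$ be the norm closure of
\[
\big\{(v,c,\Lambda\eta):\eta\in\Ai,\ v\le F(\eta),\ c\ge\|\eta-\theta\|^2\big\}.
\]
This set is convex. To see this, fix $\eta,\eta'$ and $\lambda\in(0,1)$, and choose Borel sets $E_j\subset[0,T]$ with $\mathbf 1_{E_j}\to\lambda$ in the weak$^*$ topology of $L^\infty$. Let $\eta^j$ equal $\eta$ at times in $E_j$ and $\eta'$ at other times. Then $F(\eta^j)$ and $\|\eta^j-\theta\|^2$ converge to the corresponding convex combinations. Since $Z$ acts separately at each time, $\Lambda\eta^j\to\lambda\Lambda\eta+(1-\lambda)\Lambda\eta'$ at almost every $(x,\omega,t)$. Dominated convergence gives convergence in norm.

Put $\mathcal V(c):=V(\theta,\sqrt c)$ for $c\ge0$. By continuity of $\mathcal V$ and $G$,
\[
\mathcal V(c)=\sup\{v+G(Y):(v,c,Y)\in\mathcal C\}.
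\]
So $\mathcal V$ is concave and nondecreasing. Let $\mu$ be a supergradient at $r^2$. Then $\mu>0$, because $\mathcal V(r^2)<\sup\mathcal V$.

Along a feasible maximizing sequence, $(F(\eta^j),r^2,\Lambda\eta^j)$ is bounded. The set $\mathcal C$ is weakly closed and $G$ is weakly upper semicontinuous. Hence there is $(\bar v,r^2,\bar Y)\in\mathcal C$ with $\bar v+G(\bar Y)=\mathcal V(r^2)$. This point maximizes $v+G(Y)-\mu c$ on $\mathcal C$. Write $\xi=(\xi^1,\xi^2):=\nabla G(\bar Y)$. Differentiating along segments in $\mathcal C$ gives
\[
\mathcal L(\eta):=F(\eta)+\langle\xi,\Lambda\eta\rangle-\mu\|\eta-\theta\|^2\ \le\ \bar{\mathcal L}:=\bar v+\langle\xi,\bar Y\rangle-\mu r^2\qquad\text{for all }\eta\in\Ai .
\]
If $\|\eta-\theta\|\le r$, the inequality $G(\Lambda\eta)\le G(\bar Y)+\langle\xi,\Lambda\eta-\bar Y\rangle$ yields
\begin{equation}\label{eq:gap}
0\le\bar{\mathcal L}-\mathcal L(\eta)\le V(\theta,r)-\Phi(\eta).
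\end{equation}
Thus every maximizing sequence for \eqref{eq:P} is maximizing for $\mathcal L$ on all of $\Ai$.

Let $p:=\bK^*\xi^1$ and $q:=\bK^*\xi^2$, where the adjoint is taken in $\Ai$. Then $\mathcal L(\eta)=\E\int_0^T\ell_t(\eta_t)\,dt$, with
\[
\ell_t(y):=\varphi(y)+\langle p_t,Z(y)\rangle_X+\langle q_t,y\rangle_X-\mu\|y-\theta_t\|_X^2 .
\]
The process $\ell_t^*:=\sup_X\ell_t$ is progressively measurable, since $X$ is separable. It is integrable by \eqref{eq:upper}. Choosing at each $(\omega,t)$ the best of the first $j$ points of a dense sequence in $X$, and letting $j\to\infty$, shows that
\begin{equation}\label{eq:interchange}
\bar{\mathcal L}=\sup\mathcal L=\E\int_0^T\ell_t^*\,dt .
\end{equation}

\emph{Step 2: the multipliers are smoother than the noise.} We claim that
\begin{equation}\label{eq:smooth}
h^{-H}\big(\|\Delta_hp\|_X+\|\Delta_hq\|_X\big)\to0\quad\text{in measure as }h\downarrow0 .
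\end{equation}
If $g=0$, then $p=q=0$. Otherwise $H<1/2$. For almost every $t$,
\[
p_t=\E\Big[\int_t^Tk(s,t)\xi^1_s\,ds\,\Big|\,\mathcal F_t\Big]=\E\Big[\int_t^T\zeta_u\,du\,\Big|\,\mathcal F_t\Big],\qquad\zeta_u:=k(u,u)\xi^1_u-\int_u^T\partial_2k(s,u)\xi^1_s\,ds .
\]
The process $\zeta$ is square-integrable. The function $M_u(t):=\E\|\E[\zeta_u\mid\mathcal F_t]\|_X^2$ is nondecreasing and bounded by $\E\|\zeta_u\|_X^2$. Orthogonality of martingale increments gives, for almost every $t\le T-h$,
\[
\E\|\Delta_hp_t\|_X^2\le2h\int_t^{t+h}\E\|\zeta_u\|_X^2\,du+2T\int_0^T\big(M_u(t+h)-M_u(t)\big)\,du .
\]
Moreover $\int_0^{T-h}(M_u(t+h)-M_u(t))\,dt\le h\,\E\|\zeta_u\|_X^2$. Therefore $\E\int_0^{T-h}\|\Delta_hp_t\|_X^2\,dt=\mathcal O(h)$. The same holds for $q$, and \eqref{eq:smooth} follows.

\emph{Step 3: almost everywhere, $\ell_t$ has at most one maximizer.} Take distinct $u_1,u_2$ from a countable dense subset of $X$. Let $B_i$ be the open ball about $u_i$ of radius $\|u_1-u_2\|_X/4$, and define the measurable set
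\[
A:=\Big\{(\omega,t):\sup_{B_1}\ell_t=\sup_{B_2}\ell_t\Big\}.
\]
Any two distinct maximizers lie in some such pair of balls. It therefore suffices to show that $A$ is null.

Suppose it is not, and let $A_h:=\{(\omega,t)\in A:(\omega,t+h)\in A\}$. By continuity of translations in $L^1$, the measure of $A\setminus A_h$ tends to zero. Put $w:=2\mu\Delta_h\theta_t+\Delta_hq_t$. Up to a term independent of $y$,
\[
\ell_{t+h}(y)-\ell_t(y)=\langle\Delta_hp_t,Z(y)\rangle_X+\langle w,y\rangle_X .
\]
Let $M$ bound $\|Z\|_X$ on $B_1\cup B_2$. On $B_i$ the right side differs from $\langle w,u_i\rangle_X$ by at most $M\|\Delta_hp_t\|_X+\frac14\|u_1-u_2\|_X\|w\|_X$. On $A_h$ the two suprema agree at both times, so
\[
\langle w,u_1-u_2\rangle_X\le2M\|\Delta_hp_t\|_X+\tfrac12\|u_1-u_2\|_X\|w\|_X .
\]
With $e:=(u_1-u_2)/\|u_1-u_2\|_X$ and a constant $C$ independent of $h$, this implies
\[
\langle\Delta_h\theta_t,e\rangle_X-\tfrac12\|\Delta_h\theta_t\|_X\le C\big(\|\Delta_hp_t\|_X+\|\Delta_hq_t\|_X\big)\qquad\text{on }A_h .
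\]
Let $O:=\{y\in X:\langle y,e\rangle_X-\frac12\|y\|_X>\frac14\}$. By \eqref{eq:smooth}, the measure of $A\cap\{h^{-H}\Delta_h\theta\in O\}$ tends to zero. But $O$ is open and contains $e$, so $\gamma(O)>0$. By the portmanteau theorem, this contradicts $H$-roughness.

\emph{Step 4: the pointwise problems are well-posed.} Fix $(\omega,t)$ outside the null set from Step~3, and put $\vartheta:=\theta_t+q_t/(2\mu)$. Up to a constant,
\[
\ell_t(y)=\varphi(y)+\langle p_t,Z(y)\rangle_X-\mu\|y-\vartheta\|_X^2 .
\]
A maximizing sequence $(y_j)$ is bounded, by \eqref{eq:upper} and $\mu>0$. So each subsequence has a further subsequence to which Lemma~\ref{lem:static} applies. Every element $y$ of the resulting set $\mathcal S$ maximizes $\ell_t$. It also satisfies $\|y-\vartheta\|_X^2=c$, since otherwise $\ell_t(y)>\ell_t^*$. Hence $\ell_t$ has exactly one maximizer $\eta_t^*$, and $\mathcal S=\{\eta^*_t\}$. Along the subsequence, $y_j\to\eta_t^*$ in measure and $\|y_j-\vartheta\|_X\to\|\eta_t^*-\vartheta\|_X$. These two facts give convergence in $X$. It follows that the whole sequence converges to $\eta_t^*$.

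\emph{Step 5: conclusion.} Let $\|\eta^j-\theta\|\le r$ and $\Phi(\eta^j)\to V(\theta,r)$. By \eqref{eq:gap} and \eqref{eq:interchange}, the nonnegative functions $\ell_t^*-\ell_t(\eta_t^j)$ tend to zero in $L^1$. From any subsequence we can extract one along which they tend to zero almost everywhere. By Step~4, $\eta^j_t\to\eta_t^*$ in $X$ almost everywhere along it.

Since $(\eta^j)$ is bounded, $\eta^*\in\Ai$, and $\eta^j\to\eta^*$ and $Z(\eta^j)\to Z(\eta^*)$ weakly in $\Ai$. By \eqref{eq:upper} and Fatou's lemma, $\limsup F(\eta^j)\le F(\eta^*)$. On the other hand, $\mathcal L(\eta^j)\to\bar{\mathcal L}=\mathcal L(\eta^*)$. As $\mu>0$, we conclude that
\[
\limsup_j\|\eta^j-\theta\|\le\|\eta^*-\theta\| .
\]
Together with weak convergence, this gives $\eta^j\to\eta^*$ in norm. The profile $\eta^*$ is determined by the multipliers fixed in Step~1, so it does not depend on the sequence or the subsequence. Thus every feasible maximizing sequence of interventions converges to $\eta^*-\theta$. By continuity of $\Phi$, this limit is the unique maximizer of \eqref{eq:P}.
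\end{proof}

\end{document}
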